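\documentclass[preprint,12pt]{elsarticle}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\load}{load}
\DeclareMathOperator{\loc}{loc}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}
\title{Escaping Boxes in $d$ Dimensions Is NP-Hard to Approximate Below $2d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the box escape problem, each of $n$ axis-aligned boxes in $\mathbb R^d$ is extended in one of the $2d$ axis directions until it reaches a bounding box. The goal is to minimize the density, which is the largest number of extended boxes containing a point. The case $d=2$ is the rectangle escape problem. Rounding a linear program gives a $2d$-approximation, whereas the best published lower bound is $3/2$.

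We prove that this rounding is optimal in every dimension. For all fixed $d\ge2$ and $\epsilon>0$, approximation within $2d-\epsilon$ is NP-hard, even for pairwise disjoint cubes. If only $D$ directions are allowed and they are not all parallel, the threshold is exactly $D$, unless $\mathrm P=\mathrm{NP}$. Under the exponential time hypothesis, the same gap is hard at densities of order $\log n/\log\log n$, just below the range in which randomized rounding is nearly optimal. In contrast, if the boxes are grid points and all directions are allowed, density $\OPT+d-1$ can be achieved in polynomial time for fixed $d$.
\end{abstract}

\begin{keyword}
Rectangle escape problem \sep Hardness of approximation \sep Label Cover \sep Linear programming
\end{keyword}
\end{frontmatter}

\section{Introduction}
Escape problems ask how to connect objects to the boundary of a region with little overlap. They originate in bus routing on printed circuit boards. We consider two of them.
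\begin{itemize}
\item The \emph{box escape problem} takes $n$ axis-aligned boxes inside a bounding box in $\mathbb R^d$ and a fixed set $\Delta\subseteq\{\pm e_1,\dots,\pm e_d\}$ of allowed directions. A \emph{routing} extends each box to the boundary in a direction of $\Delta$. Its \emph{density} is the largest number of extended boxes with a common point, and $\OPT$ is the minimum density. With $d=2$ and all four directions, this is the rectangle escape problem (REP).
\item In the \emph{grid case}, the boxes are grid points, possibly repeated, and all directions are allowed. With $d=2$, this is the square escape problem (SEP).
\end{itemize}

Ma et al.~\cite{ma} introduced REP and gave a $4$-approximation by linear programming. Assadi et al.~\cite{assadi} showed that deciding $\OPT\le2$ is NP-hard, which excludes ratios below $3/2$. They also obtained ratio $1+\epsilon$ when $\OPT=\Omega(\epsilon^{-2}\log n)$. Restricted sets of directions are studied in~\cite{ahmadinejad,agrawal}. Basu Roy et al.~\cite{roy} proved that SEP is NP-hard and studied a maximization version for rectangles and for three-dimensional boxes; see~\cite{bentert} for recent parameterized results. Aghamolaei and Ghodsi~\cite{ag} proposed a parallel algorithm for disjoint rectangles and a matching algorithm for SEP, with stated ratio $1+1/(\OPT-1)$ for distinct points and $4$ for repeated points. They asked whether the latter method extends to REP.

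\subsection{Contributions}
We determine the approximation threshold in every fixed dimension. Throughout, $D=|\Delta|$, and $|\varphi|\ge2$ is the number of clauses of a 3CNF formula $\varphi$.

\begin{theorem}\label{thm:main}
Fix $d\ge2$, a set $\Delta$ of directions that are not all parallel, and $\epsilon>0$. For every sufficiently large integer $k$, a 3CNF formula $\varphi$ can be transformed in time $|\varphi|^{O(k)}$ into a set of pairwise disjoint cubes in $\mathbb R^d$ such that
\begin{itemize}
\item if $\varphi$ is satisfiable, then $\OPT\le k$;
\item if $\varphi$ is unsatisfiable, then $\OPT\ge(D-\epsilon)k$.
\end{itemize}
\end{theorem}

With $k$ constant, this shows that the ratio $D$ of linear programming (Section~\ref{sec:lp}) is optimal unless $\mathrm P=\mathrm{NP}$, even if an additive constant is allowed. With all directions, the threshold is $6$ in space and $2d$ in general. In the plane it is $4$, so under the same assumption no method for SEP can carry a ratio below $4$ over to REP. Some condition on $\Delta$ is needed: for two opposite directions in the plane, every fixed density can be decided in polynomial time~\cite{agrawal,bentert}.

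Letting $k$ grow shows that the logarithmic density required for ratio $1+\epsilon$ is nearly necessary for any improvement on $D$.

\begin{corollary}\label{cor:eth}
Assume the exponential time hypothesis (ETH), and fix $d,\Delta,\epsilon$ as in Theorem~\ref{thm:main}. There is $c>0$ such that no polynomial time algorithm distinguishes $\OPT\le k$ from $\OPT\ge(D-\epsilon)k$ on inputs with $n$ disjoint cubes and $k\ge c\log n/\log\log n$.
\end{corollary}

Our cubes have many different sizes. The grid case is much easier, and Theorem~\ref{thm:grid} gives density $\OPT+d-1$ for it. Table~\ref{tab} lists the bounds.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Density & Approximation & Reference & Problem\\
\hline
any & ratio $4$ & \cite{ma} & REP\\
$2$ & NP-hard below $3/2$ & \cite{assadi} & REP\\
$\Omega(\epsilon^{-2}\log n)$ & ratio $1+\epsilon$ & \cite{assadi,ag} & REP\\
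large constants & NP-hard within $2d-\epsilon$ & Theorem~\ref{thm:main} & disjoint cubes\\
up to order $\frac{\log n}{\log\log n}$ & ETH-hard within $2d-\epsilon$ & Corollary~\ref{cor:eth} & disjoint cubes\\
any & $\OPT+d-1$ & Theorem~\ref{thm:grid} & grid points\\
\hline
\end{tabular}
\caption{Bounds for fixed $d\ge2$ when all directions are allowed.}\label{tab}
\end{table}

\section{Preliminaries}
Boxes are closed. The \emph{escape path} of a box $R$ in direction $\alpha$ is $R^\alpha=R+\mathbb R_{\ge0}\alpha$. Letting paths continue beyond the bounding box does not change the density of a routing, so we ignore the bounding box. We write $[M]=\{1,\dots,M\}$.

\subsection{The Linear Programming Algorithm}\label{sec:lp}
The coordinates of the input boxes define a grid of $O(n^d)$ points, and the density of every routing is attained at one of them. The relaxation of~\cite{ma} minimizes $k$ subject to
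\begin{equation}\tag{LP}\label{lp}
r_{i,\alpha}\ge0,\qquad \sum_{\alpha\in\Delta}r_{i,\alpha}=1\ \ (i\in[n]),\qquad
\sum_{(i,\alpha):\,c\in R_i^\alpha}r_{i,\alpha}\le k\ \ (c\text{ in the grid}).
\end{equation}
Giving each box its direction of largest value yields density at most $Dk$. Choosing directions independently with probabilities $r_{i,\alpha}$ yields ratio $1+\epsilon$ with high probability when $\OPT=\Omega(d\epsilon^{-2}\log n)$, by the Chernoff and union bounds, as in~\cite{assadi}.

\subsection{Label Cover}
An instance consists of a simple bipartite graph $(V_1,V_2,E)$, finite sets $\Lambda,\Lambda_1,\Lambda_2$, and maps $\pi_{e,s}:\Lambda\to\Lambda_s$ for $e\in E$ and $s=1,2$. A labeling gives each vertex of $V_s$ a label in $\Lambda_s$. It satisfies $e=v_1v_2$ if there is $\sigma\in\Lambda$ such that $\pi_{e,s}(\sigma)$ is the label of $v_s$ for both $s$. The usual projection form has $\Lambda_1=\Lambda$ and $\pi_{e,1}$ the identity.

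\begin{theorem}[\cite{almss,raz,feige}]\label{thm:lc}
For every $\eta>0$ there is a polynomial time reduction from 3SAT to Label Cover with label sets of constant size and all degrees between $1$ and a constant $\kappa$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than $\eta|E|$ edges.
\end{theorem}

\subsection{The Convex Distance Inequality}
For $f\in\Delta^\Lambda$ and nonempty $F\subseteq\Delta^\Lambda$, let
\[
\dist(f,F)^2=\min_{\nu}\sum_{\sigma\in\Lambda}\Pr_{f'\sim\nu}[f'(\sigma)\ne f(\sigma)]^2,
\]
where $\nu$ ranges over the distributions on $F$. Talagrand~\cite[Theorem 4.1.1]{talagrand} proved that $\mathbb E\exp(\dist(f,F)^2/4)\le1/\mu^\Lambda(F)$ when $f$ is drawn from a product measure $\mu^\Lambda$. By Jensen's inequality,
\begin{equation}\label{eq:tal}
\mathbb E\dist(f,F)^2\le4\ln(1/\mu^\Lambda(F)).
\end{equation}

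\subsection{Groups, Shadows and Trees}
Rename the axes so that $\Delta$ has a direction parallel to $e_1$ and one parallel to $e_2$. Split $\Delta$ into \emph{groups}: $\Delta_1$ and $\Delta_2$ contain the directions parallel to $e_1$ and $e_2$, and $\Delta_0$ contains the rest. Put $D_s=|\Delta_s|$. We call the directions of $\Delta_0$ and the coordinates $3,\dots,d$ \emph{local}. If $\Delta_0$ is empty, it does not count as a group.

\begin{definition}[Shadow]
For $s=1,2$, the $s$-shadow of a set is obtained by deleting coordinate $s$. The $0$-shadow is obtained by deleting the local coordinates.
\end{definition}

Escaping in a direction of $\Delta_s$ does not change the $s$-shadow of a box. The \emph{$s$-density} of a point is the number of escape paths through it whose direction is in $\Delta_s$.

An \emph{$s$-tree of height $t$} is a map defined on the words over $\Delta_s$ of length less than $t$, which are its \emph{nodes}. For a word $b$, let $b_{<i}$ be its prefix of length $i-1$. A \emph{pattern} of $b$ is obtained by keeping a prefix of $b$, possibly empty or all of $b$, and replacing all remaining letters by one common letter of $\Delta_s$.

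\begin{definition}[Load]
The load of an $s$-tree $g$ of height $t$ is the maximum of $|\{i:g(b_{<i})=c_i\}|$ over all words $b$ of length at most $t$ and all patterns $c$ of $b$.
\end{definition}

Values outside $\Delta_s$ contribute nothing, and changing one value changes the load by at most one. The \emph{concatenation} of trees $g_1,\dots,g_Q$ of height $t$ has height $Qt$. It maps a word of length $(i-1)t+j$, with $0\le j<t$, to the value of $g_i$ on its last $j$ letters. Its load is at most the sum of the loads, since a piece of a pattern is a pattern of the corresponding piece.

\begin{lemma}\label{lem:chain}
Let $g$ be an $s$-tree and $b$ a word over $\Delta_s$ whose length $m$ is at most the height of $g$. Let $R_1,\dots,R_m$ be boxes with $R_j\subseteq R_i^{b_i}\setminus R_i$ for $i<j$. Suppose each $R_i$ escapes in direction $g(b_{<i})$ or in a direction outside $\Delta_s$. Then these boxes contribute at most $\load(g)+1$ to the $s$-density of any point.
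\end{lemma}
\begin{proof}
Fix a point $p$. The set $N_i=R_i^{b_i}\setminus R_i$ is a product of intervals. If $p\in N_i$, then $R_i$ reaches $p$ only in direction $b_i$. If this holds for all $i$, use the pattern $b$. Otherwise let $j$ be the first index with $p\notin N_j$. Some coordinate of $p$ lies outside the corresponding interval of $N_j$, so there is just one direction $\alpha$ in which boxes inside $N_j$ can reach $p$. Use the pattern $b_1\cdots b_{j-1}\alpha\cdots\alpha$, with any letter in place of $\alpha$ if $\alpha\notin\Delta_s$, and add one for $R_j$.
\end{proof}

\section{Hardness of Approximating the Box Escape Problem}
\subsection{Overview of the Reduction}
Placing a box and recursing inside each of its escape paths forces a high density, much as in the tree hypergraphs of Pach, Tardos and T\'oth~\cite{ptt}. A reduction must also hide a good routing. Each of our cubes carries a table $f\in\Delta^\Lambda$, and the intended routing reads the entry at the correct label. Cubes that share a line are chosen so that every consistent choice of labels loads the line lightly. Nesting intervals according to a two-prover system goes back to Chuzhoy and Naor~\cite{cn}. Combining blocks of tables so that a correct label spoils at most one block comes from hypergraph coloring~\cite{drs,gl}.

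In the plane, every horizontal strip crosses every vertical strip, so any two constraints can be brought together. This wiring does not extend to $d\ge3$, where lines parallel to different axes meet only if they agree in all other coordinates. We therefore let only the first two axes carry the Label Cover instance. For the other axes, each crossing receives one tree of local directions, fixed in advance. A routing of low density must refuse to follow this tree at some node. The number of nodes does not depend on $\Lambda$, so the refused tables have measure bounded below independently of $\Lambda$. Inequality~\eqref{eq:tal} makes this enough to decode a labeling.

The result is a gadget that forces some group of directions to be overloaded.

\begin{definition}[Gadget]
A gadget is a finite set of pairwise disjoint cubes together with a finite set of marked cubical regions, called ports. Ports are not routed. Each port belongs to a group $s$, and for every other group $s'$, its $s'$-shadow is disjoint from the $s'$-shadows of all the cubes.
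\end{definition}

There are at least two groups, so ports are disjoint from the cubes.

\begin{proposition}\label{prop:gadget}
Let $\tau>0$, and let $\mu$ be a distribution on $\Delta$ that gives each direction of $\Delta_s$ the same rational probability $\mu_s>0$. There is $L_0$ such that, for every fixed positive multiple $L$ of $L_0$, a formula $\varphi$ can be transformed in polynomial time into a gadget with polynomially bounded integer coordinates and the following properties.
\begin{enumerate}
\item[(a)] If $\varphi$ is satisfiable, some routing has $s$-density at most $(\mu_s+\tau)L$ at every point, for every group $s$.
\item[(b)] Otherwise, in every routing some port is contained in $L$ escape paths.
\end{enumerate}
\end{proposition}

We first derive Theorem~\ref{thm:main}. Sections~\ref{sec:trees}--\ref{sec:analysis} prove the proposition.

\subsection{Nesting the Gadgets}
The densities of different groups add up at a point, so one gadget does not give the ratio $D$. We nest gadgets and lower the probability of a group each time it is overloaded.

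\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an even integer $m$ with $Dm/(m+18)\ge D-\epsilon/2$. A \emph{weight vector} gives each group an integer $u_s\in[mD_s]$. Put $U=\sum_su_s$. Let $\Gamma(u)$ be the gadget for $\varphi$ with
\[
\mu_s=\frac{u_s}{UD_s},\qquad \tau=\frac1{mD},\qquad L=UL_0,
\]
where $L_0$ is chosen to work for all of the finitely many weight vectors. The bound in (a) is then at most $(u_s/D_s+1)L_0$.

Shrink the ports of each gadget so that their projections on every axis are pairwise disjoint. For example, if there are $q$ ports, move the lowest corner of the $j$th by $(2j-1)/(2q+1)$ in every coordinate and give it side $1/(2q+1)$. Properties (a) and (b) are preserved.

Start with $\Gamma(u)$ for $u_s=mD_s$. Inside each port of group $s$, put a scaled copy of $\Gamma(u')$, where $u'_s=\max(1,u_s-1)$ and the other weights are unchanged. Continue recursively. After every $mD$ levels, which we call a \emph{cycle}, reset the weights to their initial values. Stop after $r$ cycles. All cubes are pairwise disjoint, and the construction takes time $|\varphi|^{O(r)}$.

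Suppose $\varphi$ is unsatisfiable, and fix a routing. By (b), we can descend through nested ports, gaining $UL_0$ escape paths at each level. The sum $U$ drops by at most one per level. So each cycle gains at least
\[
L_0\sum_{i=0}^{mD-1}(mD-i)\ge L_0m^2D^2/2.
\]

Suppose $\varphi$ is satisfiable, and route every copy as in (a). Fix a point $p$ and a group $s$. Ports of the same copy have disjoint $s$-shadows. Hence the ports whose $s$-shadow contains that of $p$ form a nested sequence, and only the outermost gadget and the copies in these ports contribute to the $s$-density of $p$. If the sequence continues through a port of another group, the copy owning that port contributes nothing, by the definition of a gadget. Thus, within a cycle, the contributing copies have distinct values of $u_s$, except that the value $1$ may repeat. A cycle contributes at most
\[
L_0\Big(\sum_{u=1}^{mD_s}\frac{u}{D_s}+2mD\Big)\le L_0\big(m^2D_s/2+3mD\big).
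\]
Summing over the groups gives density at most $rk_0$, where $k_0=L_0mD(m+18)/2$.

In the unsatisfiable case the density is at least $rk_0Dm/(m+18)$. Take $r=\lfloor k/k_0\rfloor$. For large $k$, this bound is at least $(D-\epsilon)k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eth}]
Take $k=\lceil|\varphi|^{1/4}\rceil$. The instance has size $k^{O(k)}$, so $k=\Omega(\log n/\log\log n)$. The number of distinct clauses is at most cubic in the number $N$ of variables. A polynomial time algorithm would therefore solve 3SAT in time $2^{o(N)}$.
\end{proof}

\subsection{Trees of Small Load}\label{sec:trees}
Fix $\mu$ and $\tau$, and put $\xi=\tau/5$ and $Q=\lceil1/\xi\rceil$.

\begin{lemma}\label{lem:random}
For every group $s$ and all sufficiently large $t$, there is a random $s$-tree $g$ of height $t$, with rational probabilities, such that $g(w)$ has distribution $\mu$ for every node $w$, and $\load(g)\le(\mu_s+\xi)t$ always.
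\end{lemma}
\begin{proof}
Since $D_s\mu_s<1$, we can choose a rational $\zeta\in(0,\xi/3]$ such that $p=\mu_s+\zeta$ satisfies $D_sp\le1$. Mark the nodes independently: a node receives each $\alpha\in\Delta_s$ as its mark with probability $p$, and is otherwise unmarked.

Call $w$ \emph{blocked} if, for some pattern $c$ of $w$, at least $(p+\zeta)t$ indices $i\le|w|$ have $w_{<i}$ marked $c_i$. This event is independent of the mark of $w$. By Hoeffding's inequality, its probability $\beta_w$ is at most $D_st\exp(-2\zeta^2t)$. For large $t$ we have $p(1-\beta_w)\ge\mu_s$.

Keep each marked, unblocked node independently with probability $\mu_s/(p(1-\beta_w))$, and let $g(w)$ be its mark. At all other nodes, draw $g(w)$ from $\mu$ conditioned on $\Delta\setminus\Delta_s$. Then $g(w)$ has distribution $\mu$.

For a word $b$ and a pattern $c$, consider the last $i$ with $g(b_{<i})=c_i$. The node $b_{<i}$ is unblocked, so there are fewer than $(p+\zeta)t$ earlier matches. The load is therefore at most $(\mu_s+2\zeta)t+1\le(\mu_s+\xi)t$ for large $t$.
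\end{proof}

Choose $t_0\ge1/\xi$ such that the lemma holds for all groups and all $t\ge t_0$. Put $L_0=Q^2t_0$, and write $L=Q^2t$. Let $W$ be the set of words over $\Delta_0$ of length less than $L$, including the empty word. Define
\[
\delta=\frac1{4|W|},\quad C_0=\lceil2\cdot4^t\ln(1/\delta)\rceil,\quad C_1=QC_0,\quad C_2=Q(C_0+2^tC_1),\quad C_3=QC_2.
\]
These constants are fixed before the label sets. Now apply Theorem~\ref{thm:lc} to $\varphi$ with $\eta=1/(5C_3^2)$.

A \emph{table} is an element of $\Delta^\Lambda$. If $T$ is a tree whose values are tables, let $T^\sigma$ be the tree $w\mapsto T(w)(\sigma)$. For such an $s$-tree of height $h$, call $\sigma$ \emph{$j$-heavy} if $\load(T^\sigma)>(\mu_s+j\xi)h$.

\begin{lemma}\label{lem:block}
Let $s\in\{1,2\}$, and let $F\subseteq\Delta^\Lambda$ satisfy $\mu^\Lambda(F)\ge\delta$. There is an $s$-tree of height $t$ with values in $F$ that has at most $C_0$ labels that are $2$-heavy.
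\end{lemma}
\begin{proof}
Take independent copies $g_\sigma$ of the tree in Lemma~\ref{lem:random}, one for each $\sigma\in\Lambda$. For every node $w$, the table $f_w=(g_\sigma(w))_\sigma$ has distribution $\mu^\Lambda$. Given these tables, draw $T(w)\in F$ from a distribution attaining $\dist(f_w,F)$, independently for different nodes. Let $p_{w,\sigma}$ be the conditional probability that $T(w)(\sigma)\ne f_w(\sigma)$.

Since $\xi t\ge1$, a label $\sigma$ can be $2$-heavy only if $T^\sigma$ differs from $g_\sigma$ at two or more nodes. The conditional expected number of such labels is at most
\[
\sum_{\{w,w'\}}\sum_\sigma p_{w,\sigma}p_{w',\sigma}
\le\sum_{\{w,w'\}}\frac{\dist(f_w,F)^2+\dist(f_{w'},F)^2}{2},
\]
where the sums run over pairs of distinct nodes. There are fewer than $2^t$ nodes, so by~\eqref{eq:tal} the expectation is at most $C_0$.
\end{proof}

We next define the trees used along the axes. A \emph{variable} is a pair $(e,f)$ of an edge and a table.

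\begin{definition}[Safe tree]
Let $v\in V_s$. Consider an $s$-tree of height $L$ whose values are variables $(e,f)$ with $e$ incident to $v$. It is safe at $v$ if the following holds. For every choice of labels $\sigma_e\in\Lambda$ on these edges such that all $\pi_{e,s}(\sigma_e)$ are equal, replacing each $(e,f)$ by $f(\sigma_e)$ gives a tree of load at most $(\mu_s+4\xi)L$.
\end{definition}

The number of safe trees at a vertex is bounded by a constant, and they can be listed by exhaustive search.

The \emph{local part} $\loc(f)$ of a table is obtained by replacing every entry outside $\Delta_0$ by a symbol $*$. Apply Lemma~\ref{lem:random} to group $0$ with height $L$, independently for every label, and keep only local parts. The probabilities are rational, so we can list the outcomes with multiplicities. This gives $0$-trees $\Theta_j$, for $j\in\mathbb Z_J$ and a constant $J$, such that:
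\begin{itemize}
\item[(T1)] $\load(\Theta_j^\sigma)\le(\mu_0+\xi)L$ for all $j$ and $\sigma$;
\item[(T2)] for every $w\in W$ and uniform $j$, the value $\Theta_j(w)$ is distributed as $\loc(f)$ for $f\sim\mu^\Lambda$.
\end{itemize}
If $\Delta_0$ is empty, take $J=1$ and let the only value of $\Theta_0$ consist of stars.

\subsection{Decoding a Labeling}
The first lemma extracts a short list of labels from a family of tables that contains no safe tree. It allows a bounded number of changes outside the list, which the second lemma needs.

\begin{lemma}\label{lem:list}
Let $v\in V_s$, and let $F_e\subseteq\Delta^\Lambda$ be given for each edge $e$ at $v$. Suppose every safe tree at $v$ has a value $(e,f)$ with $f\notin F_e$. Then there is a list $\mathcal L\subseteq\Lambda_s$ with $|\mathcal L|\le C_3$ and the following property.

For an edge $e$ at $v$, put $K=\pi_{e,s}^{-1}(\mathcal L)$. For $S\subseteq K$, let $F_e[S]$ consist of the tables $f$ for which some $f'\in F_e$ satisfies:
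\begin{itemize}
\item $f'(\sigma)\notin\Delta_s$ for all $\sigma\in S$;
\item $f'=f$ on $K\setminus S$;
\item $f'$ differs from $f$ in at most $C_1$ entries outside $K$.
\end{itemize}
Then $\mu^\Lambda(F_e[S])<\delta$ for some $S\subseteq K$ with $|S|\le C_1$.
\end{lemma}
\begin{proof}
A \emph{segment} on $e$ is an $s$-tree of height $Qt$ with values in $F_e$ and at most $C_2$ labels that are $3$-heavy. Its \emph{trace} is the image of these labels under $\pi_{e,s}$.

There cannot be $Q$ segments with pairwise disjoint traces, even with repetitions allowed. Indeed, concatenate them, pairing each table with the edge of its segment. For labels $\sigma_e$ with a common image, at most one segment receives a $3$-heavy label. The load is then at most $Q(\mu_s+3\xi)Qt+Qt\le(\mu_s+4\xi)L$. So the concatenation is safe, contrary to the assumption.

Take a longest sequence of segments with pairwise disjoint traces, and let $\mathcal L$ be the union of the traces. Then $|\mathcal L|\le C_3$, and every segment on an edge $e$ has a $3$-heavy label in $K=\pi_{e,s}^{-1}(\mathcal L)$.

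Suppose that no suitable $S$ exists for some $e$. Start with $S_0=\emptyset$. For $i=1,\dots,Q$, apply Lemma~\ref{lem:block} to $F_e[S_{i-1}]$. Let $H_i$ be the set of $2$-heavy labels of the resulting tree, and put $S_i=S_{i-1}\cup(H_i\cap K)$, so that $|S_i|\le iC_0\le C_1$. Replace each value $f$ of the tree by a corresponding $f'\in F_e$, and call the result $T_i$.

Labels in $S_{i-1}$ have load zero in $T_i$, and the other labels of $K$ are unaffected by the replacement. Hence each label of $K$ is $2$-heavy in at most one $T_i$. Each $T_i$ has at most $C_0+2^tC_1$ labels outside $K$ that are $2$-heavy.

Concatenate $T_1,\dots,T_Q$. A label that is $2$-heavy in at most one of them has load at most $Q(\mu_s+2\xi)t+t\le(\mu_s+3\xi)Qt$. So the concatenation is a segment with no $3$-heavy label in $K$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:conflict}
Suppose $\varphi$ is unsatisfiable. For every vertex $v$ and $j\in\mathbb Z_J$, let $(F_{v,j,e})_e$ satisfy the assumption of Lemma~\ref{lem:list}. For every edge $e$ and $j_1,j_2\in\mathbb Z_J$, let $w(e,j_1,j_2)\in W$ be arbitrary. Then for at least half of the edges $e=v_1v_2$ there are $j_1,j_2$ and a table $f$ with
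\begin{equation}\label{eq:conflict}
\loc(f)=\Theta_{j_1+j_2}(w(e,j_1,j_2))\quad\text{and}\quad f\notin F_{v_1,j_1,e}\cup F_{v_2,j_2,e}.
\end{equation}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:list} to every pair $(v,j)$. Fix an edge $e=v_1v_2$ for which \eqref{eq:conflict} has no solution. Choose $j_1,j_2$ independently and uniformly. Write $F^s,K^s,S^s$ for the sets belonging to $(v_s,j_s,e)$. Draw $f$ from $\mu^\Lambda$ conditioned on the first equation in~\eqref{eq:conflict}.

Condition on $j_s$. Then $F^s[S^s]$ is fixed, and $j_1+j_2$ is still uniform. Bound the term for the chosen word by the sum over all words, and use (T2):
\[
\Pr\big[f\in F^s[S^s]\mid j_s\big]
\le\sum_{w\in W}\mathbb E_j\,\mu^\Lambda\big(F^s[S^s]\mid\loc=\Theta_j(w)\big)
=|W|\,\mu^\Lambda(F^s[S^s])<\tfrac14 .
\]

Suppose $K^1\cap K^2=\emptyset$. For $s=1,2$, replace each entry of $f$ on $S^s$ that lies in $\Delta_s$ by a direction of $\Delta_{3-s}$. The resulting table $f'$ has the same local part, so $f'\in F^s$ for some $s$. Since $S^{3-s}$ avoids $K^s$ and has at most $C_1$ elements, $f'$ witnesses $f\in F^s[S^s]$. It follows that $K^1\cap K^2\ne\emptyset$ with probability at least $1/2$.

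Let each vertex independently choose a uniform index $j$ and a uniform label from its list for $j$, or any label if that list is empty. The edge $e$ is satisfied with probability at least $1/(2C_3^2)$. If more than half of the edges were of this kind, some labeling would satisfy more than $|E|/(4C_3^2)>\eta|E|$ edges.
\end{proof}

\subsection{Building the Gadget}
Let $c_1$ be an integer constant such that there are at most $c_1|E|$ triples consisting of a vertex, an index in $\mathbb Z_J$, and a safe tree at the vertex. Put
\[
\rho=2DLc_1+1,\qquad M=12^\rho,\qquad \rho'=4D\kappa^2LM^2J^2+1.
\]
The gadget has one \emph{layer} for each word $h$ over $\Delta_0$ of length at most $\rho'$. A layer consists of lanes, tracks and squares. For $s\in\{1,2\}$, an $s$-lane or $s$-track will be a strip parallel to axis $s$.

An \emph{$s$-lane} has an \emph{address} $(x,v,j)\in[M]\times V_s\times\mathbb Z_J$, and $x$ is its \emph{position}. A \emph{cell} is a $1$-lane and a $2$-lane of the same layer whose vertices are adjacent. Each cell has a word $w$ over $\Delta_0$. It is \emph{full} if $|w|=L$. Otherwise it \emph{offers} $\Theta_{j_1+j_2}(w)$, where $j_1,j_2$ are the indices of its lanes. The layer of the empty word has one lane for every address, and all its cells have the empty word.

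An \emph{$s$-track} belongs to an $s$-lane and shares its position. It has a safe tree $T$ at the vertex of the lane, a word $w$ over $\Delta_s$, and a \emph{window}, which is a set of positions along axis $s$. It is \emph{finished} if $|w|=L$. Otherwise it \emph{requests} the variable $T(w)$.

Algorithm~\ref{alg} is run on the layers in order of length. Its parent relations define two forests. Forest $s$ contains all $s$-lanes, all $s$-tracks and all squares.

\begin{algorithm}[h]
\caption{Building layer $h$ from its lanes and cells}\label{alg}
\begin{algorithmic}[1]
\For{each lane and each safe tree $T$ at its vertex}
\State Give the lane a child track of generation $0$, with tree $T$, the empty word, and window $[M]$.
\EndFor
\For{$i=1,\dots,\rho$}
\For{each $1$-track and $2$-track of generations below $i$ that request the same variable $(e,f)$, whose positions lie in each other's windows, and whose lanes form a cell offering $\loc(f)$}
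\State Create a square of generation $i$ with variable $(e,f)$, as a child of both tracks.
\For{$s=1,2$ and $\alpha\in\Delta_s$}
\State Give the square a child $s$-track of generation $i$, its \emph{$\alpha$-child}. Copy the lane and tree of the parent $s$-track, and append $\alpha$ to the word. Keep the part of the window strictly on side $\alpha$ of the other track's position.
\EndFor
\EndFor
\EndFor
\If{$|h|<\rho'$}
\For{$\alpha\in\Delta_0$}
\State Give each lane a child lane in layer $h\alpha$, called \emph{idle}.
\State Give each square a child $1$-lane and a child $2$-lane in layer $h\alpha$, called \emph{active}.
\State Each new lane inherits the address of its \emph{predecessor}, the lane of layer $h$ among its ancestors.
\State Each new cell inherits the word of its predecessor cell. Append $\alpha$ if a square of layer $h$ is an ancestor of both of its lanes.
\EndFor
\EndIf
\end{algorithmic}
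\end{algorithm}

There are constantly many layers and generations, and each step takes the number $N$ of objects to $O(N^2)$. So the construction has polynomial size.

\paragraph{The first two coordinates}
Let $\lambda=2\rho+2$, and let $P$ be twice the number of objects plus $10$. In layer $h$, give lanes \emph{level} $\lambda|h|+1$, squares of generation $i$ level $\lambda|h|+2i+1$, and tracks of generation $i$ level $\lambda|h|+2i+2$. Levels increase from parent to child. Regard an initial lane at position $x$ as a child of the unit interval $[x,x+1]$.

Represent forest $s$ by closed intervals on axis $3-s$, as follows. Cut the interval of a parent into $P$ equal parts. Its $j$th child, of level $\ell$, receives the initial piece of length $P^{-\ell}$ of part $2j$. The interior of the first part is \emph{free}. Two intervals in a forest intersect exactly when one object is an ancestor of the other. Each square receives two intervals of equal length, so it becomes a geometric square.

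\paragraph{The local coordinates}
Define points of $\mathbb R^{d-2}$ by $z_\emptyset=0$ and $z_{h\alpha}=z_h+P^{-\lambda|h|-2}\alpha$. Turn each square of layer $h$ into a cube whose local coordinates are centered at $z_h$.

\paragraph{Ports}
Ports of layer $h$ have side $P^{-\lambda|h|-\lambda-2}$, and their local coordinates are also centered at $z_h$.
\begin{itemize}
\item Each finished $s$-track with a nonempty window has a port of group $s$. On axis $3-s$, it lies in the free part of the track. On axis $s$, it lies in the free part of $[x,x+1]$ for one position $x$ in the window.
\item Each full cell has a port of group $0$, lying in the free parts of its two lanes.
\end{itemize}
All coordinates can be taken to be multiples of $\frac12P^{-\lambda\rho'-\lambda-2}$. Scaling gives polynomially bounded integers.

\begin{lemma}\label{lem:geometry}
The construction is a gadget, and it has the following properties.
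\begin{enumerate}
\item[(G1)] Squares of the same layer are disjoint. Cubes and ports of different layers have disjoint projections on the local coordinates.
\item[(G2)] Let $R$ be a cube and $\alpha\in\Delta_1\cup\Delta_2$. Suppose a cube or port $R'$ belongs to the $\alpha$-child of $R$, or to a track of the same layer descending from it. Then $R'\subseteq R^\alpha\setminus R$.
\item[(G3)] Let $R$ be a cube of layer $h$ and $\alpha\in\Delta_0$. Suppose a cube or port $R'$ lies in a layer whose word begins with $h\alpha$, and its $0$-shadow lies in that of $R$. Then $R'\subseteq R^\alpha\setminus R$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (G2), let $\alpha\in\Delta_s$. The window puts $R'$ strictly on side $\alpha$ of $R$. The intervals on axis $3-s$ are nested, and in the local coordinates $R'$ is concentric with $R$ and smaller. Two intersecting squares of a layer would be ancestor and descendant, so (G2) also gives the first part of (G1).

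Cubes of layer $h$ have sides between $P^{-\lambda|h|-\lambda+1}$ and $P^{-\lambda|h|-3}$. The point $z_{h\alpha}$ is displaced from $z_h$ by $P^{-\lambda|h|-2}$. In the local coordinates, all cubes and ports of layers beginning with $h\alpha$ lie within $\ell_\infty$-distance $3P^{-\lambda|h|-\lambda-2}$ of $z_{h\alpha}$, by summing a geometric series. Since $P\ge10$, these bounds give (G3). Applied at the longest common prefix of two layers, they also give the second part of (G1).

Thus the cubes are disjoint. A port of group $s\in\{1,2\}$ avoids all cubes in coordinate $s$, and both other shadows retain that coordinate. A port of group $0$ avoids the cubes of other layers in the local coordinates. It avoids the cubes of its own layer in each of coordinates $1$ and $2$, because it lies in free parts of lanes and the $s$-lanes of a layer are disjoint. Hence its $1$-shadow and $2$-shadow avoid those of all cubes.
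\end{proof}

\subsection{Analysis of the Gadget}\label{sec:analysis}
\begin{lemma}\label{lem:yes}
The gadget satisfies Proposition~\ref{prop:gadget}(a).
\end{lemma}
\begin{proof}
Take a labeling that satisfies every edge $e$, with witness $\sigma_e\in\Lambda$. Route each cube with variable $(e,f)$ in direction $f(\sigma_e)$. Fix a point $p$.

Let $s\in\{1,2\}$. By (G1), all cubes contributing to the $s$-density of $p$ belong to one layer. The squares of that layer whose intervals on axis $3-s$ contain $p_{3-s}$ lie on one path of forest $s$. The tracks on this path have a common safe tree $T$. The $i$th square has variable $T(b_{<i})$, where the word $b$ records the children followed by the path. Safety, (G2) and Lemma~\ref{lem:chain} bound the $s$-density by $(\mu_s+4\xi)L+1$.

For group $0$, consider the squares containing the $0$-shadow of $p$. They are nested, with at most one in each layer. So their layers $h_1,\dots,h_m$ are successive proper prefixes. For $i<m$, let $b_i$ be the letter following $h_i$ in $h_m$, and choose $b_m\in\Delta_0$ arbitrarily. The lanes of all these squares have the same two addresses, so they determine one edge $e$ and one tree $\Theta_j$.

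Follow the predecessor cells of the last square from the first layer onward. The word grows after a layer exactly when a square of that layer contains the $0$-shadow of $p$. Hence the cell of the $i$th square has word $b_{<i}$, and the table of that square has local part $\Theta_j(b_{<i})$. Apply Lemma~\ref{lem:chain} to $\Theta_j^{\sigma_e}$, using (G3) and (T1). The $0$-density is at most $(\mu_0+\xi)L+1$.

Since $\xi L\ge1$ and $\tau=5\xi$, both bounds suffice.
\end{proof}

For the rest of this subsection, suppose that $\varphi$ is unsatisfiable and that, in some fixed routing, no port is contained in $L$ escape paths. We derive a contradiction.

Tracks of generation $0$ are called \emph{live}. For $\alpha\in\Delta_s$, the $\alpha$-child of a square is live if the parent $s$-track of the square is live and its cube escapes in direction $\alpha$. By (G2), a live track with a nonempty window cannot be finished.

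Cells of the first layer are also called live. A cell of layer $h\alpha$ is live if its predecessor is live and the square of layer $h$ containing it, if there is one, escapes in direction $\alpha$. By (G3), a live cell cannot be full. A \emph{live selection} in a layer consists of one lane for each address, such that every cell formed by these lanes is live.

\begin{lemma}\label{lem:layer}
For every live selection there are $\alpha\in\Delta_0$ and at least $|E|/(2D)$ edges $e$ such that some square with edge $e$, in a cell of the selection, escapes in direction $\alpha$.
\end{lemma}
\begin{proof}
Suppose not. For $i=0,\dots,\rho$, we find sets $X_1,X_2\subseteq[M]$, each of size $12^{\rho-i}$, with two properties.
\begin{itemize}
\item Every selected $s$-lane with position in $X_s$ has, for each safe tree at its vertex, a designated \emph{current} track with that tree. This track is live, has generation at most $i$, and has a window containing $X_{3-s}$.
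\item For every $(x_1,x_2)\in X_1\times X_2$, the words of the current $1$-tracks at $x_1$ and the current $2$-tracks at $x_2$ have total length at least $i|E|/(2D)$.
\end{itemize}
For $i=0$, use the tracks of generation $0$. For $i=\rho$, the second property is impossible, because the total length is at most $Lc_1|E|$. It remains to pass from $i<\rho$ to $i+1$.

No current track is finished, and no selected cell is full. Fix $(x_1,x_2)\in X_1\times X_2$. For $v\in V_s$, let $F_{v,j,e}$ consist of the tables $f$ such that no current track in the selected lane $(x_s,v,j)$ requests $(e,f)$. Each safe tree has a requested value, so the assumption of Lemma~\ref{lem:list} holds. Apply Lemma~\ref{lem:conflict} with the words of the selected cells at these positions.

For at least $|E|/2$ edges $e$, we obtain a current $1$-track and a current $2$-track that request the same variable $(e,f)$, in a cell offering $\loc(f)$. Algorithm~\ref{alg} creates a square of generation $i+1$ for each such pair. Different edges give different tracks, since a track requests only one variable. At least $|E|/(2D)$ of these squares escape in a common direction $\alpha(x_1,x_2)$. By our assumption, this direction lies in $\Delta_1\cup\Delta_2$.

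Split each of $X_1$ and $X_2$ into three consecutive parts of equal size. Some direction $\alpha$ equals $\alpha(x_1,x_2)$ for at least a quarter of the pairs from the two middle parts. Let $\alpha\in\Delta_s$. Then at least $|X_s|/12$ positions of $X_s$ occur in such a pair. Keep exactly that many, and choose one such pair for each. For every square found at that pair that escapes in direction $\alpha$, replace its current $s$-track by its $\alpha$-child.

The new tracks are live, and their windows contain the outer third of $X_{3-s}$ on side $\alpha$. Keep $|X_{3-s}|/12$ positions from that third, with their tracks unchanged. At every remaining position of $X_s$, the total word length has increased by at least $|E|/(2D)$. Both properties now hold for $i+1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gadget}]
By Lemmas~\ref{lem:geometry} and~\ref{lem:yes}, only the contradiction for (b) remains. The lanes of the first layer form a live selection. If $\Delta_0$ is empty, Lemma~\ref{lem:layer} is already a contradiction.

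Otherwise, consider a live selection in a layer $h$ with $|h|<\rho'$. Take $\alpha$ and the edges from Lemma~\ref{lem:layer}, with one square for each edge. Degrees are at most $\kappa$, so a greedy choice gives at least $|E|/(4D\kappa^2)$ of these edges that form an induced matching in the Label Cover graph. In layer $h\alpha$, select the two active lanes of each corresponding square. For every other address, select the idle child of the previously selected lane.

A selected cell with an idle lane lies in no square of layer $h$, so it stays live and keeps its word. If both lanes of a selected cell are active, they come from the same square, because the matching is induced. That square escapes in direction $\alpha$, so the cell is live and its word grows by one.

We thus have a live selection in layer $h\alpha$, and the total word length of its cells has increased by at least $|E|/(4D\kappa^2)$. A selection has $M^2J^2|E|$ cells, each with a word shorter than $L$. By the choice of $\rho'$, repeating this step $\rho'$ times is impossible.
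\end{proof}

\section{An Additive Approximation for Grid Points}
\begin{theorem}\label{thm:grid}
Fix $d\ge2$. For a multiset of grid points in $\mathbb R^d$, with all $2d$ directions allowed, a routing of density at most $\OPT+d-1$ can be computed in polynomial time.
\end{theorem}
\begin{proof}
Let $k\le\OPT$ be the least integer for which~\eqref{lp} is feasible. Among the solutions for this $k$, take one that minimizes the sum of the fractional densities of all grid points.

Suppose two input points at distinct locations on an axis-parallel line both send positive mass toward each other. Reverse a small equal amount at both points. No density increases, and the densities at the two points decrease. This contradicts minimality.

For a grid point $c$ and a direction $\alpha$, let $I(c,\alpha)$ be the set of variables $r_{i,\alpha}$ whose input point differs from $c$ and whose path contains $c$. The density of $c$ is its multiplicity plus the sums over the $2d$ sets $I(c,\alpha)$. By the previous paragraph, at most one sum per axis is nonzero.

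The sets $I(c,\alpha)$ form a laminar family. The sets $\{r_{i,\alpha}:\alpha\in\Delta\}$ form another. The incidence matrix of the union of two laminar families is totally unimodular~\cite[Chapter 41]{schrijver}. So we can compute an integral routing in which the sum over each $I(c,\alpha)$ is at most the ceiling of its fractional value. At each grid point, at most $d$ sums increase, each by less than one. The density is an integer less than $k+d$.
\end{proof}

For SEP this gives $\OPT+1$, also with repeated points. The additive term cannot be removed unless $\mathrm P=\mathrm{NP}$~\cite{roy}.

\section{Conclusions}
In every fixed dimension, if the allowed directions are not all parallel, the approximation threshold of the box escape problem equals their number, unless $\mathrm P=\mathrm{NP}$. Under ETH, the gap remains hard up to densities of order $\log n/\log\log n$, while randomized rounding approaches ratio $1$ once the density is a large multiple of $\log n$.

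The range between these two densities is open. Our reduction needs a large density, so it does not determine the best ratio for small values such as $\OPT=2$. It also does not cover two opposite directions in dimension at least three.

\end{document}
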